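# Divergence Scaling of One-to-One Distribution Matching over Weakly Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-length, one-to-one distribution matcher for a nonuniform memoryless target has unnormalized divergence at least $\frac12\ln n-O(1)$ at block length $n$. This work determines how far the bound can be lowered when the matcher output is observed through a known memoryless channel. For every nonuniform target with full support on a finite alphabet, the minimum output divergence is found within an error that is bounded uniformly over all block lengths and channels. The error vanishes as the expected number of symbol errors per block grows. The $\frac12\ln n$ law survives exactly when this number stays bounded. The divergence can be driven to zero exactly when $\sqrt n\,h\to\infty$, where $h$ is the conditional entropy of an input letter given the output letter. Constant composition matchers, and the binary matchers that are optimal without noise, can miss the minimum by $\frac14\ln n-O(1)$.

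## I. Introduction

A distribution matcher (DM) encodes uniform data invertibly into words that resemble the output of a memoryless source. For binary alphabets, Schulte and Geiger [1] showed that the best fixed-length, one-to-one DM has unnormalized divergence $\frac12\ln n+O(1)$. They also showed that the constant composition DM (CCDM) of [2] is within a constant of this minimum. The scaling law was extended to finite alphabets in [4] and to certain targets with memory in [5]. Randomized one-to-many encoders escape it [6].

Unnormalized divergence matters for stealth [3], where the relevant quantity is the divergence at the output of the adversary's channel. It is remarked in [1, Sec. III] that the lower bound rules out stealth for a noiseless channel, whereas a completely noisy channel hides every DM. This leaves open how much noise a one-to-one DM needs.

The closest results concern a fixed noisy channel. Tang and Polyanskiy [12] proved that a type set has bounded output divergence over a strictly positive channel, with a bound that depends on the channel. In channel resolvability [7]–[10], random codebooks of sufficient rate make the output divergence vanish. Codewords may be repeated there, so the obstacle found in [1] does not arise. Nor does it arise when codes are smoothed to a uniform target [11]. A related obstacle occurs in data compression with nearly uniform output [13], where a random seed of roughly $\sqrt n$ bits removes it [14].

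To our knowledge, the minimum output divergence of one-to-one DMs has not been determined between the noiseless and the fixed-noise regimes. We give one formula that covers all memoryless channels (Section III). For a channel with small equivocation $h$, it shows that the law of [1] is the rising side of a tent. Up to $O(\ln\ln\frac1h)$, the minimum equals

$$
\tfrac12\ln n\ \text{ for } n\le \tfrac1h,\qquad \ln\tfrac1h-\tfrac12\ln n\ \text{ for } \tfrac1h\le n\le \tfrac1{h^2},\qquad 0\ \text{ for } n\ge \tfrac1{h^2}.
$$

Section IV shows that the codebooks studied in [1] do not follow the falling side. Sections V and VI prove the formula, and Section VII finds the rate of decay beyond the threshold.

## II. Preliminaries

Logarithms are natural, $u_+=\max\{u,0\}$, and $u_-=(-u)_+$. The target $P$ is a nonuniform distribution with full support on a finite alphabet $\mathcal A$. We write $\iota(a)=-\ln P(a)$, denote the mean and variance of $\iota$ under $P$ by $H$ and $V>0$, and put $\sigma=\sqrt{nV}$. The positive constants $c$ and $K$ depend only on $P$ and may change from line to line.

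A channel $W$ maps $\mathcal A$ to an arbitrary measurable space and is used memorylessly. Input $P$ induces the output distribution $Q$ and the posterior $\pi(a|y)$. We denote input and output words of length $n$ by $X$ and $Y$. We write $\mathbb E$ and $\mathbb P$ when $X\sim P^n$, add the subscript $x$ when $X=x$, and add the subscript $\mathcal C$ when $X$ is uniform on a nonempty codebook $\mathcal C\subseteq\mathcal A^n$. In the last case $Y$ has distribution $Q_{\mathcal C}$, and

$$D(\mathcal C)=\mathbb D(Q_{\mathcal C}\Vert Q^n).$$

We use the statistics

$$
T=\sum_{i}\iota(X_i),\qquad \hat T=\mathbb E[T\mid Y],\qquad \Lambda=-\sum_i\ln\pi(X_i|Y_i).
$$

The density of $W^n(\cdot|x)$ with respect to $Q^n$ is $r(x,y)=e^{T(x)-\Lambda(x,y)}$. The noise level is measured by

$$
h=\mathbb E[-\ln\pi(X_1|Y_1)]\le H,\qquad \kappa=\mathbb E[1-\pi(X_1|Y_1)]\le h .
$$

Thus $h$ is the equivocation. Since $\kappa=1-\mathbb E\sum_a\pi(a|Y_1)^2$, we have $\kappa\le1-1/|\mathcal A|$, and $\kappa$ lies between the minimum symbol error probability and twice that probability. For $h>0$ we put $\ell=\ln(|\mathcal A|/h)\ge1$.

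The central quantity is the *window width*

$$
w=\int_0^\infty e^{-g(t)}\,dt,\qquad g(t)=\mathbb E(t-\Lambda)_+ . \tag{1}
$$

The function $g$ is convex and nondecreasing, and $g(0)=0$. We also write $g_x(t)=\mathbb E_x(t-\Lambda)_+$. Let $\hat P_x$ be the type of $x$, let $\delta(x)=\Vert\hat P_x-P\Vert_1$, and let $\bar\pi=\frac1n\sum_i\pi(\cdot|Y_i)$.

With $\Phi$ the standard Gaussian distribution function, define

$$F(z)=2\Phi(z/2)-1 .$$

This function is concave on $[0,\infty)$. It satisfies $c\min\{z,1\}\le F(z)\le z/\sqrt{2\pi}$ and $F(\gamma z)\le\gamma F(z)$ for $\gamma\ge1$.

We use the inequalities of Hoeffding and Bernstein, and the Donsker–Varadhan inequality

$$\mathbb E_{\mathcal C}\,\phi(Y)\le D(\mathcal C)+\ln\mathbb E\,e^{\phi(Y)}. \tag{2}$$

**Lemma 1 (Gaussian windows).** *Let $S$ be a sum of $n$ iid variables with values in $[0,\max\iota]$ and variance $v\ge V/2$. Let $N$ be Gaussian with the mean and variance of $S$. If all sets $\{\psi>s\}$ of $\psi:\mathbb R\to[0,1]$ are intervals, then*

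$$
|\mathbb E\psi(S)-\mathbb E\psi(N)|\le \frac K{\sqrt n},\qquad \mathbb E\psi(N)\le F\!\left(\frac{\int\psi}{\sqrt{nv}}\right).
$$

*Proof.* Apply the Berry–Esseen theorem to each set $\{\psi>s\}$ and integrate over $s$. For a given $\int\psi$, the Gaussian expectation is largest for the indicator of a centered interval. ∎

**Lemma 2 (Dependence on the type).** *For every word $x$ and every real $t$,*

$$
|\mathbb E_x\Lambda-nh|\le Knh\,\delta(x),\qquad |g_x(t)-g(t)|\le Knh\,(\delta(x)+n^{-1/2}), \tag{3}
$$

$$
|\mathbb E_x(\hat T-T)|\le Kn\kappa\,\delta(x),\qquad \operatorname{Var}_x(\hat T-T)\le Kn\kappa . \tag{4}
$$

*Moreover, $\hat\sigma^2:=\operatorname{Var}\hat T\ge(1-K\kappa)\sigma^2$. There is a constant $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, we have $\hat\sigma^2\ge\sigma^2/2$ and*

$$\Vert\mathbb E_x\bar\pi-P\Vert_1\ge\delta(x)/2, \tag{5}$$

*and every codebook satisfies*

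$$
\mathbb E_{\mathcal C}\,\delta(X)\le K\sqrt{\frac{1+D(\mathcal C)}n},\qquad
\mathbb E_{\mathcal C}|\hat T-T|\le K\sqrt{n\kappa}\left(1+\sqrt{\kappa(1+D(\mathcal C))}\right). \tag{6}
$$

*Proof.* Conditioning on $X_1=a$ increases the mean of a nonnegative variable by at most the factor $1/P(a)$. This gives the first part of (3). It also shows that changing one letter of $x$ changes $g_x(t)$ by at most $Kh$. The second part follows because $g_x$ depends only on the type of $x$, $g=\mathbb Eg_X$, and $\mathbb E\delta(X)\le Kn^{-1/2}$.

The $i$th summand of $\hat T-T$ has mean zero under $\mathbb P$ and magnitude at most $K(1-\pi(X_i|Y_i))$. This gives (4) and $\sigma^2-\hat\sigma^2=\mathbb E(\hat T-T)^2\le Kn\kappa$.

The stochastic matrix $\Gamma(a,a')=\mathbb E[\pi(a'|Y_1)\mid X_1=a]$ satisfies $P\Gamma=P$. For small $\kappa$ we have $1-\Gamma(a,a)\le\kappa/P(a)\le1/4$, so $\Vert v\Gamma-v\Vert_1\le\Vert v\Vert_1/2$ for every vector $v$. Since $\mathbb E_x\bar\pi-P=(\hat P_x-P)\Gamma$, we obtain (5).

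Hoeffding's inequality gives $\mathbb E\exp(cn\Vert\bar\pi-P\Vert_1^2)\le K$. By (2), $\mathbb E_{\mathcal C}\Vert\bar\pi-P\Vert_1^2\le K(1+D(\mathcal C))/n$. Together with (5), this proves the first part of (6). The second part then follows from (4). ∎

**Lemma 3 (Concentration).** *Let $h>0$ and $0<\eta\le1$. Under $\mathbb P$ and under every $\mathbb P_x$, each of $\Lambda$ and $\hat T-T$ deviates from its mean by more than $\eta nh$ with probability at most $2\exp(-c\eta^2nh/\ell^2)$.*

*Proof.* Let $\lambda=-\ln\pi(X_1|Y_1)$. Summing over the letters with posterior at most $e^{-t}$ gives

$$\mathbb P(\lambda\ge t)\le|\mathcal A|e^{-t}. \tag{7}$$

Hence $\mathbb P(\lambda\ge\ell+j)\le he^{-j}$. Splitting the expectation at $\ell,\ell+1,\dots$, we get

$$
\mathbb E\big[\lambda^2e^{\lambda/(2\ell)}\big]\le e^{1/2}\ell h+\sum_{j\ge0}(\ell+j+1)^2e^{1+j/2}\,he^{-j}\le K\ell^2h .
$$

The first summand $\zeta$ of either sum satisfies $|\zeta|\le K\lambda$. From $e^u\le1+u+u^2e^{|u|}$ we obtain $\ln\mathbb Ee^{s\zeta}\le s\mathbb E\zeta+Ks^2\ell^2h$ for $|s|\le c/\ell$. The same holds conditionally on $X_1$. Chernoff's bound with $s=\pm c\eta/\ell^2$ completes the proof. ∎

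**Lemma 4 (Bounds on the window width).** *We have*

$$
\max\left\{1,\frac{1+n\kappa}3\right\}\le w\le\min\{1+nh,\ 4(1-\kappa)^{-n}\}. \tag{8}
$$

*If $h>0$, then $h\le5\ell\kappa$. If $nh>n^{1/4}$, then $w\ge(1-Kn^{-1/10})\,nh$.*

*Proof.* The bounds $(t-nh)_+\le g(t)\le t$ for $t\ge0$ give $1\le w\le1+nh$. Put $\beta=\mathbb Ee^{-\Lambda}=(1-\kappa)^n$. Then $g(t)\le\beta e^t\le e^{t-n\kappa}$, so $w\ge\int_0^{n\kappa}(1-g)\ge n\kappa-1$. Combined with $w\ge1$, this gives the lower bound in (8). With $t_0=\ln(2/\beta)$ we have $\mathbb P(\Lambda\le t_0)\ge\beta/2$. Thus $g(t)\ge\frac\beta2(t-t_0)_+$ and $w\le t_0+2/\beta\le4/\beta$.

Next, $\min\{\lambda,\ell+1\}\le(\ell+2)(1-e^{-\lambda})$, and (7) gives $\mathbb E(\lambda-\ell-1)_+\le h/e$. Hence $h\le3\ell\kappa+h/e$, which implies $h\le5\ell\kappa$.

Finally, let $nh>n^{1/4}$ and $\eta=n^{-1/10}$. Then $\ell\le K\ln(2n)$, and Lemma 3 gives $g((1-\eta)nh)\le nh\,\mathbb P(\Lambda<(1-\eta)nh)\le K\eta$. Therefore $w\ge(1-\eta)nh\,e^{-K\eta}$. ∎

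Since $w\le Kn$, a negative power of $n$ is at most $K$ times the same power of $w$. Treating $w\le\sqrt n$ and $w>\sqrt n$ separately also gives

$$n^{-1/2}\le Kw^{-1/2}F(w/\sigma). \tag{9}$$

## III. Fixed-Length Distribution Matching over a Channel

A one-to-one DM with uniform input produces a word $X$ that is uniform on its codebook. The dematcher sees $X$ and recovers the data without error. The adversary sees $Y$ and expects the distribution $Q^n$ when no data is sent. We study

$$D_n^*(W)=\min_{\emptyset\ne\mathcal C\subseteq\mathcal A^n}D(\mathcal C).$$

As in [1, Sec. V], the codebook size is free. The codebook may depend on $W$. Stealth means that the divergence tends to zero.

**Theorem 1.** *There is a constant $K$, depending only on $P$, such that for every $n\ge1$ and every channel $W$,*

$$
\left|D_n^*(W)+\ln\!\left(2\Phi\!\left(\frac{w}{2\sqrt{nV}}\right)-1\right)\right|\le Kw^{-1/10}.
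$$

*The upper bound is met by a codebook whose size is a power of two and satisfies $\ln|\mathcal C|\ge nH-\frac12nh-\frac12\ln n-K$.*

The identity channel has $w=1$, which recovers the law of [1], [4]. In general, $w$ can be interpreted as the range of self-information values over which a codebook can imitate the target. To do so, the codebook must become sparser by the factor $e^{-u}$ as $T$ increases by $u$. The noise hides this sparsity when $u<\Lambda$, and $g(u)$ is the mean amount left visible.

**Corollary 1 (Two thresholds).** *Let $W_n$ be any sequence of channels, with parameters $h_n$ and $\kappa_n$.*

1. *$D_n^*(W_n)=\frac12\ln n+O(1)$ if and only if $n\kappa_n=O(1)$.*
2. *If $\sqrt n\,h_n\to z\in[0,\infty]$, then $D_n^*(W_n)\to-\ln F(z/\sqrt V)$. In particular, $D_n^*(W_n)\to0$ if and only if $\sqrt n\,h_n\to\infty$.*

*Proof.* Theorem 1 gives

$$D_n^*=\big(\ln(\sqrt n/w)\big)_++O(1). \tag{10}$$

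This is $\frac12\ln n+O(1)$ exactly when $w$ is bounded. By (8) and $\kappa\le1-1/|\mathcal A|$, that happens exactly when $n\kappa_n$ is bounded.

For the second claim, Lemma 4 gives $w=o(\sqrt n)$ if $z=0$, and $w\sim nh_n\to\infty$ if $z>0$. The equivalence follows by passing to subsequences. ∎

**Corollary 2 (Tent law).** *For every $n$ and every channel with $h>0$,*

$$
-K\le D_n^*(W)-\left(\ln\frac{\sqrt n}{1+nh}\right)_+\le\ln\ell+K .
$$

*Proof.* Insert $(1+nh)/(15\ell)\le w\le1+nh$ from Lemma 4 into (10). ∎

**Example 1.** An erasure channel with erasure probability $\epsilon_n$ has $h=\epsilon_nH$. Stealth is possible exactly when $\epsilon_n\sqrt n\to\infty$. A binary symmetric channel with crossover probability $\epsilon_n\to0$ has $h=\epsilon_n\ln(1/\epsilon_n)+O(\epsilon_n)$. Stealth is possible exactly when $\epsilon_n\sqrt n\ln n\to\infty$.

**Example 2.** The width $w$ cannot be replaced by $1+nh$ in Theorem 1. Take a binary symmetric channel with $\epsilon=\mu/n$, where $\mu\to\infty$ and $\ln\ln n-\mu\to\infty$.

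With probability $p_0=(1-\epsilon)^n\sim e^{-\mu}$ no bit is flipped, and then $\Lambda\le K\mu$. Otherwise $\Lambda\ge t_1:=\ln(1/\epsilon)-K$. Thus $g(t)\ge p_0(t-K\mu)_+$ for all $t$, and $g(t)\le p_0t$ for $0\le t\le t_1$. It follows that

$$(1-e^{-p_0t_1})/p_0\le w\le K\mu+1/p_0 .$$

Hence $w\sim e^\mu$, whereas $nh\sim\mu\ln n$. Theorem 1 gives

$$D_n^*=\tfrac12\ln(2\pi nV)-\mu+o(1).$$

In this range, each additional expected bit flip saves one nat.

## IV. Analysis of CCDM and of Codebooks with Small Input Divergence

Let $\Delta(\mathcal C)=\mathbb E_{\mathcal C}T-\ln|\mathcal C|$. This is the divergence of the DM output from $P^n$ before the channel, which is the quantity minimized in [1]. Define the spread $\tau(\mathcal C)=\min_t\mathbb E_{\mathcal C}|T-t|$.

**Theorem 2.** *For every $n$, every channel and every codebook,*

$$
D(\mathcal C)\ge\ln\frac{\sqrt n}{1+\tau(\mathcal C)+\sqrt{n\kappa}}-K,\qquad \tau(\mathcal C)\le\Delta(\mathcal C)+2 .
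$$

*Proof.* The first bound is immediate if $\kappa>\kappa_0$ or $D(\mathcal C)>\ln(1/\kappa)$. Otherwise $\kappa(1+D(\mathcal C))\le1$, and (6) gives $\mathbb E_{\mathcal C}|\hat T-T|\le K\sqrt{n\kappa}$. Let $t$ attain $\tau(\mathcal C)$ and put $m=1+\tau(\mathcal C)+K\sqrt{n\kappa}$, so that $\mathbb E_{\mathcal C}|\hat T-t|\le m$. By (2) and Lemma 1,

$$D(\mathcal C)\ge-1-\ln\mathbb Ee^{-|\hat T-t|/m}\ge-1-\ln(Km/\sqrt n).$$

For the second bound, let $S=T-\ln|\mathcal C|$. Then $\mathbb E_{\mathcal C}S_-\le\mathbb E_{\mathcal C}e^{-S}=P^n(\mathcal C)\le1$. Hence $\mathbb E_{\mathcal C}|S|\le\Delta(\mathcal C)+2$. ∎

A CCDM has $\tau=0$. For a binary target with $P(1)=p<1/2$, the codebook that minimizes $\Delta$ consists of all words up to a weight $k$ with $k/n\to p$ [1, Sec. V]. Its mean weight is $k-O(1)$ [1, Lemma 6], so $\tau=O(1)$. Both codebooks therefore satisfy

$$D(\mathcal C)\ge\frac12\ln\frac n{1+n\kappa}-K .$$

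For $\kappa=n^{-1/2}$ the right-hand side is at least $\frac14\ln n-K$, while (8) and (10) give $D_n^*\le K$. The constant gap between CCDM and the optimum thus does not carry over to the channel output.

Theorem 2 also shows that, if $\kappa_n\to0$, bounded output divergence requires $\Delta(\mathcal C)=\Omega(\sqrt n)$. A stealthy DM must then be far from optimal by the criterion of [1].

## V. Codebook Construction

This section proves the upper bound of Theorem 1. Here and in Section VI we may assume that $n$ exceeds a constant depending on $P$. For smaller $n$, a codebook with one word has divergence at most $n\max\iota$, and it suffices to enlarge $K$.

The next lemma combines the Jensen step of soft covering [8] with the dependent rounding of [15], [16]. The rounding yields a prescribed number of distinct codewords.

**Lemma 5 (Thinned codebooks).** *Let $\theta:\mathcal A^n\to[0,1]$ vanish wherever $T<t$. Put $Z=\mathbb E\theta(X)$ and $\bar\theta(Y)=\mathbb E[\theta(X)\mid Y]$, and suppose $Ze^t\ge1$. Let $M$ be the largest power of two with $M\le Ze^t$. Some codebook of size $M$ satisfies*

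$$
D(\mathcal C)\le-\ln Z+\tilde{\mathbb E}\ln\!\big(\bar\theta(Y)+2e^{T-t-\Lambda}\big), \tag{11}
$$

*where $\tilde{\mathbb E}$ refers to the input distribution $\theta P^n/Z$.*

*Proof.* The numbers $q(x)=M\theta(x)P^n(x)/Z$ lie in $[0,1]$ and sum to $M$. We round them as follows. While fractional entries remain, pick two of them, add a random amount to one and subtract it from the other. The amount has mean zero and takes the two extreme values that keep both entries in $[0,1]$.

Each step makes an entry integral and preserves the sum and all means. It does not increase the expected product of any two distinct entries. The result is a random codebook of size $M$ that contains $x$ with probability $q(x)$, and contains two distinct words $x,x'$ with probability at most $q(x)q(x')$.

Given $x\in\mathcal C$, the mean of $\frac1M\sum_{x'\in\mathcal C}r(x',y)$ is therefore at most

$$
\frac{r(x,y)}M+\frac1M\sum_{x'}q(x')r(x',y)\le\frac{2e^{-t}r(x,y)+\bar\theta(y)}Z .
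$$

Now $D(\mathcal C)=\frac1M\sum_{x\in\mathcal C}\mathbb E_x\ln\big(\frac1M\sum_{x'\in\mathcal C}r(x',Y)\big)$. By Jensen's inequality, its average over codebooks is at most the right-hand side of (11). ∎

We choose $\theta$ in three cases. Let $w_0$ be a constant large enough for the second and third. In every case we will have $t\ge nH-nh/2\ge nH/2$ and $Z\ge c/\sqrt n$. This gives $Ze^t\ge1$ and the size claim of Theorem 1.

*Case 1: $w\le w_0$.* Let $t=nH$, and let $\theta$ be the indicator of $t\le T\le t+b$. By Lemma 1, a sufficiently large constant $b$ gives $Z\ge n^{-1/2}$. Then (11) yields

$$D(\mathcal C)\le\tfrac12\ln n+\ln(1+2e^b)\le-\ln F(w/\sigma)+K.$$

*Case 2: $w>w_0$ and $nh>n^{1/4}$.* For $0<\eta\le1/4$, put $b=(1-2\eta)nh$ and $t=nH-b/2$. Let $\theta$ be the indicator of $|T-nH|\le b/2$. The last term in (11) is at most $Z^{-1}\mathbb E\ln(1+2e^{b-\Lambda})$. Splitting at $\Lambda=(1-\eta)nh$ and using Lemma 3 gives

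$$
D(\mathcal C)\le-\ln Z+\frac{K(1+nh)}Z\exp\!\left(-\frac{c\eta^2nh}{\ell^2}\right). \tag{12}
$$

Take $\eta=n^{-1/10}$. Then $b\ge(1-Kn^{-1/10})w$ by (8). Lemma 1 and (9) give $Z\ge(1-Kw^{-1/10})F(w/\sigma)$. The last term of (12) decays faster than every power of $n$, and the bound follows.

*Case 3: $w>w_0$ and $nh\le n^{1/4}$.* Put $t=nH$, $U=T-nH$ and $s=\ln w$. Define

$$
\psi(u)=e^{-g(u+2s)}\,\mathbb 1\{u\ge0,\ g(u+2s)\le s\},\qquad
\theta=\psi(U)\,\mathbb 1\{\delta(X)\le n^{-2/5}\}.
$$

We first bound $Z$. Convexity gives $g(u)/2\ge g(u/2)$, so

$$\int_{\{g>s\}}e^{-g}\le e^{-s/2}\int_0^\infty e^{-g/2}\le2\sqrt w .$$

Hence $\int\psi\ge w-2s-2\sqrt w$. Since $g(u)\ge u-nh$, the support of $\psi$ lies in $[0,n^{1/4}]$. There the centered Gaussian density with variance $\sigma^2$ is at least $(1-Kn^{-1/2})/(\sigma\sqrt{2\pi})$. Hoeffding's inequality gives $\mathbb P(\delta(X)>n^{-2/5})\le K/\sqrt n$. With Lemma 1 and (9), we obtain

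$$Z\ge(1-Kw^{-1/2})F(w/\sigma). \tag{13}$$

Next we bound the last term in (11). Put $\rho=\bar\theta(Y)/\theta(X)$ and note that $\tilde{\mathbb E}\rho\le\mathbb E\bar\theta/Z=1$. For $z\ge0$, concavity of the logarithm gives

$$
\ln(\rho+z)\le\ln(1+z)+\frac{\rho-1}{1+z}\le\rho-1+\ln(1+z)+\frac z{1+z}.
$$

The function $B(v)=\ln(1+2e^v)+2e^v/(1+2e^v)$ is increasing and $1$-Lipschitz, and $B(-s)\le4/w$. Thus $B(v)\le4/w+(v+s)_+$. On the support of $\theta$ we have $\theta\ge e^{-s}$, so

$$
\begin{aligned}
\ln(\bar\theta+2e^{U-\Lambda})&\le\ln\theta+\rho-1+B(U+s-\Lambda)\\
&\le-g(U+2s)+\rho-1+\frac4w+(U+2s-\Lambda)_+ .
\end{aligned}
$$

By (3), the $\tilde{\mathbb E}$-expectation is at most

$$\frac4w+\tilde{\mathbb E}\big[g_X(U+2s)-g(U+2s)\big]\le\frac4w+Kn^{1/4-2/5}\le Kw^{-1/10}.$$

Together with (11) and (13), this proves the upper bound. ∎

## VI. Lower Bound for All Codebooks

A direct use of (2), as in Theorem 2, detects only the spread of $T$. The next lemma also accounts for the sparsity of the codebook.

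**Lemma 6 (Spread and sparsity).** *Let $\kappa\le\kappa_0$ and $m\ge2$. Let $f:\mathbb R\to[0,\infty)$ be convex, $(1/m)$-Lipschitz and zero on $(-\infty,0]$, with*

$$J:=m+1+\frac m{m-1}\int_0^\infty e^{-f}<\infty .$$

*Then every codebook satisfies, with $\gamma=\mathbb E_{\mathcal C}|\hat T-T|$,*

$$
D(\mathcal C)\ge-\ln\!\left(F\!\left(\frac J{\hat\sigma}\right)+\frac K{\sqrt n}\right)-\mathbb E_{\mathcal C}\sup_u\big[f(u)-g_X(u)\big]-\frac{2+\gamma}{m-1}. \tag{14}
$$

*Proof.* Define

$$G(u)=\left(1-\frac1m\right)f(u-1)+\frac{u_-}m .$$

This function is nonnegative, convex and $(1/m)$-Lipschitz. Since $(1-\frac1m)f(u)\ge f((1-\frac1m)u)$, we have $\int e^{-G}\le J$. Let $d$ be the first term on the right of (14). Lemma 1 gives

$$\mathbb Ee^{-G(\hat T-t)}\le e^{-d}\quad\text{for all }t. \tag{15}$$

Let $M=|\mathcal C|$ and $S=T-\ln M$. Let $L=\ln\big(\frac1M\sum_{x\in\mathcal C}r(x,Y)\big)$, so that $D(\mathcal C)=\mathbb E_{\mathcal C}L$. Keeping only the transmitted word in the sum shows that

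$$L\ge S-\Lambda. \tag{16}$$

Because the codewords are distinct,

$$
\mathbb E_{\mathcal C}\,e^{L-S}=\int\sum_{x\in\mathcal C}\prod_i\pi(x_i|y_i)\,dQ_{\mathcal C}(y)\le1. \tag{17}
$$

Now put

$$U=S-d,\qquad \hat U=\hat T-\ln M-d,\qquad R=L-d+G(\hat U).$$

A change of measure and (15) give $\mathbb E_{\mathcal C}e^{-R}\le1$. Moreover, $R\ge U-\Lambda$ by (16). Hence

$$
\mathbb E_{\mathcal C}R\ge\mathbb E_{\mathcal C}\big[R-1+e^{-R}\big]\ge\mathbb E_{\mathcal C}(R-1)_+\ge\mathbb E_{\mathcal C}\,g_X(U-1). \tag{18}
$$

It remains to bound $\mathbb E_{\mathcal C}G(\hat U)$. We have $-U=-R+(L-S)+G(\hat U)$. Using $v_+\le e^v$, the bound $\mathbb E_{\mathcal C}e^{-R}\le1$ and (17), we get

$$\mathbb E_{\mathcal C}U_-\le2+\mathbb E_{\mathcal C}G(\hat U).$$

The Lipschitz property of $G$ then gives

$$
\mathbb E_{\mathcal C}G(\hat U)\le\mathbb E_{\mathcal C}G(U)+\frac\gamma m
\le\left(1-\frac1m\right)\mathbb E_{\mathcal C}f(U-1)+\frac{2+\gamma+\mathbb E_{\mathcal C}G(\hat U)}m .
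$$

The variable $\hat U$ is bounded, so we may rearrange:

$$\mathbb E_{\mathcal C}G(\hat U)\le\mathbb E_{\mathcal C}f(U-1)+\frac{2+\gamma}{m-1}. \tag{19}$$

Since $D(\mathcal C)=d+\mathbb E_{\mathcal C}R-\mathbb E_{\mathcal C}G(\hat U)$, inequalities (18) and (19) prove (14). ∎

*Proof of the lower bound in Theorem 1.* If $w>n^{3/4}$, then $-\ln F(w/\sigma)\le K/n$, and the claim follows from $D(\mathcal C)\ge0$. If $D(\mathcal C)>\ln n$, it follows from $-\ln F(w/\sigma)\le\frac12\ln n+K$.

We may therefore assume $w\le n^{3/4}$ and $D(\mathcal C)\le\ln n$. By (8), $\kappa\le3n^{-1/4}\le\kappa_0$. By (6) and (8),

$$\mathbb E_{\mathcal C}\delta(X)\le K\sqrt{\ln n/n},\qquad\gamma\le K\sqrt w .$$

Choose $m=2w^{3/4}$. The last term of (14) is then at most $Kw^{-1/4}$ in magnitude. We choose $f$ in two cases.

If $nh\le n^{1/4}$, let $f(u)=\int_0^u\min\{g'(t),1/m\}\,dt$ for $u\ge0$, where $g'$ is the right derivative. Thus $f$ agrees with $g$ up to some point and then continues with slope $1/m$. Hence $f\le g$ and $\int_0^\infty e^{-f}\le w+m$. By (3),

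$$\sup_u[f(u)-g_x(u)]\le Kn^{1/4}(\delta(x)+n^{-1/2}).$$

If $nh>n^{1/4}$, let $f(u)=(u-nh)_+/m$. Lemma 4 gives $\int_0^\infty e^{-f}=nh+m\le(1+Kn^{-1/10})w+m$. Jensen's inequality gives $g_x(u)\ge(u-\mathbb E_x\Lambda)_+$. By (3),

$$\sup_u[f(u)-g_x(u)]\le Knh\,\delta(x)/m\le Kn^{1/4}\delta(x).$$

In both cases the middle term of (14) is at most $Kn^{-1/4}\sqrt{\ln n}\le Kw^{-1/10}$ in magnitude. Furthermore, $J\le(1+Kw^{-1/10})w$ and $\sigma/\hat\sigma\le1+Kn^{-1/4}$. With (9), we obtain

$$F(J/\hat\sigma)+K/\sqrt n\le(1+Kw^{-1/10})F(w/\sigma).$$

Inserting these bounds into (14) completes the proof. ∎

## VII. Decay Beyond the Threshold

Far beyond the stealth threshold, the error term of Theorem 1 exceeds its main term. For weak noise, the main term nevertheless has the correct logarithm.

**Theorem 3.** *If the channels $W_n$ satisfy $h_n\to0$ and $nh_n^2\to\infty$, then*

$$\ln D_n^*(W_n)=-(1+o(1))\frac{nh_n^2}{8V}.$$

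*Proof.* Write $h=h_n$ and fix $0<\eta\le1/4$. Call a sequence *negligible* if it is at most $\exp(-\omega(nh^2))$. Examples are $e^{-cn}$, $e^{-\eta nh}$ and $(1+nh)\exp(-c\eta^2nh/\ell^2)$. The last is negligible because $h\ell^2\to0$ and $nh/\ell^2\ge c\sqrt n/\ln^2n$.

For the upper bound, use (12) with this $\eta$. Its last term is negligible, and Bernstein's inequality gives

$$1-Z\le\exp\!\left(-(1+o(1))(1-2\eta)^2\frac{nh^2}{8V}\right).$$

For the lower bound, let $\mathcal C$ be any codebook, with size $M$ and divergence $D$. Divergence dominates squared Hellinger distance, so $\big(\sqrt{Q_{\mathcal C}(\mathcal B)}-\sqrt{Q^n(\mathcal B)}\big)^2\le D$ for every event $\mathcal B$. Thus

$$Q_{\mathcal C}(\mathcal B)\le2Q^n(\mathcal B)+2D,\qquad Q^n(\mathcal B)\le2Q_{\mathcal C}(\mathcal B)+2D. \tag{20}$$

By (3) and (4), we can fix $\eta_1>0$ such that $\delta(x)\le\eta_1$ implies $|\mathbb E_x\Lambda-nh|\le\eta nh$ and $|\mathbb E_x(\hat T-T)|\le\eta nh$.

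If instead $\delta(x)>\eta_1$, then (5) and Chebyshev's inequality give $\mathbb P_x(\Vert\bar\pi-P\Vert_1>\eta_1/4)\ge1/2$ for large $n$. This event has negligible probability under $Q^n$ by Hoeffding's inequality. By (20), $\mathbb P_{\mathcal C}(\delta(X)>\eta_1)$ is at most $4D$ plus a negligible term.

At most $e^t$ words have $T\le t$, so $\mathbb P_{\mathcal C}(T<\ln M-\eta nh)\le e^{-\eta nh}$. With Lemma 3, we conclude that

$$T\ge\ln M-\eta nh,\qquad|\hat T-T|\le2\eta nh,\qquad\Lambda\le(1+2\eta)nh \tag{21}$$

all hold, except with $\mathbb P_{\mathcal C}$-probability at most $4D$ plus a negligible term.

Define

$$
\mathcal I=[\ln M-3\eta nh,\ \ln M+(1+5\eta)nh],\qquad
\mathcal B_1=\Big\{y:\max_{x\in\mathcal C}r(x,y)\ge Me^{\eta nh}\Big\}.
$$

Markov's inequality and the union bound give $Q^n(\mathcal B_1)\le e^{-\eta nh}$. When (21) holds, either $\hat T\in\mathcal I$ or $Y\in\mathcal B_1$. Applying (20) to $\{\hat T\notin\mathcal I\}\setminus\mathcal B_1$ shows that $\mathbb P(\hat T\notin\mathcal I)$ is at most $10D$ plus a negligible term.

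The complement of $\mathcal I$ contains one of the half-lines $\{t:\pm(t-nH)>b\}$, where $b=(1+8\eta)nh/2$. We use Kolmogorov's lower bound [17, Lemma 8.1]: a sum of independent, centered, uniformly bounded variables with total variance $\hat\sigma^2$ exceeds $b$ with probability at least $\exp(-(1+o(1))b^2/(2\hat\sigma^2))$, provided $b/\hat\sigma\to\infty$ and $b/\hat\sigma^2\to0$. Both conditions hold, and $\hat\sigma^2\sim nV$ by Lemma 2. Therefore

$$D\ge\exp\!\left(-(1+o(1))(1+8\eta)^2\frac{nh^2}{8V}\right).$$

Letting $\eta\to0$ in both bounds completes the proof. ∎

## VIII. Conclusion and Outlook

For nonuniform memoryless targets, we determined the minimum divergence of one-to-one DMs at the output of a known memoryless channel. The error is uniformly bounded and vanishes as the window width grows. The lower bound of [1] extends exactly to those channels that cause a bounded expected number of symbol errors per block. Stealth becomes possible exactly when the equivocation of a block grows faster than $\sqrt n$. Under vanishing noise, stealth requires codebooks whose divergence before the channel is at least of order $\sqrt n$.

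Two questions remain. When $w$ stays bounded, Theorem 1 does not identify the additive constant. Also, our codebooks come from a random construction, and we do not know whether an efficient matcher and dematcher can attain the same divergence.
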